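# On continuous realisations of dynamical structure functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical structure function leaves the self-loop dynamics of the measured states undetermined, so every realisation algorithm has to choose them. This paper asks how many hidden states are needed, in the worst case, if that choice must depend continuously on the data. For networks with bounded parameters, at least one input, $p\ge2$ measured states and $h\ge1$ hidden states, we show that a) continuity at one prescribed point needs exactly $2h+p$ hidden states, which doubles the order; b) continuity everywhere is possible with $O(h+p)$ hidden states, but needs at least $5h/2-2$ when $p=3$ and $h=4\cdot3^r$; c) a continuous choice given by a rational or analytic formula needs $p(h+1)$, the number obtained with no optimisation at all; d) no continuous choice of bounded order returns a stable realisation for every stable network. The upper bounds in a) and b) are existence results.

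## 1. INTRODUCTION

In most networks only some states are measured, and one would like to infer from data how many others are present. Gonçalves and Warnick [1] introduced the dynamical structure function (DSF) $[Q,P]$ to describe the causal links among the measured states and inputs. The least order of a realisation of $[Q,P]$ is called its structural degree [2].

Algorithms for finding such a realisation were proposed in two stages. First, Yuan, Stan, Warnick and Gonçalves [3] treated DSFs for which $[I-Q,P]$ has simple poles and no zeros (see also [4]). Second, Yuan, Glover and Gonçalves [5] allowed zeros. In each case the task is to choose a diagonal transfer matrix $R$, the self-loop dynamics, which the DSF does not record.

DSFs are estimated from noisy data, so a natural improvement would be to make $R$ depend continuously on $[Q,P]$. The question has no counterpart for transfer functions, whose minimal realisations are unique up to state coordinates. The classical nonexistence of continuous canonical forms [6] concerns the choice of those coordinates. Here the hidden coordinates are ignored, and the obstruction lies in $R$ itself. To our knowledge, its cost has not been studied.

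For bounded networks with $p\ge2$ measured states, $h\ge1$ hidden states and at least one input, the contributions are:

a) continuity at a prescribed point needs exactly $2h+p$ hidden states in the worst case (Theorems 1 and 5);

b) continuity everywhere can cost strictly more, for a topological reason, but raises the order by at most an absolute constant factor (Theorems 4 and 6);

c) among continuous choices given by a formula, $R=0$ is already optimal, with $p(h+1)$ hidden states (Theorem 2);

d) continuity, bounded order and preservation of stability are incompatible (Theorem 3).

Section 6 shows that the difficulty already occurs in the class treated in [3], where one hidden state can become $p/2$.

We use the following notation. For a real measure $\mu$ on $\mathbb C$, $\mu(\lambda)$ is its mass at $\lambda$, $\mu^\pm$ are its positive and negative parts, and $\|\mu\|$ is its total variation. Convergence of measures is weak convergence. For a $p$-tuple, $\|\mu\|=\sum_i\|\mu_i\|$ and $\mu_J=\sum_{i\in J}\mu_i$ for $J\subseteq[p]=\{1,\dots,p\}$. For a nonzero rational function $f$, the measure $\langle f\rangle$ has mass $k$ at a finite pole of order $k$ and mass $-k$ at a finite zero of order $k$. Finally, $\deg$ is the McMillan degree and $\mathbb D$ is the closed unit disc.

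## 2. DYNAMICAL STRUCTURE FUNCTIONS AND THEIR REALISATIONS

### 2.1 Definitions

Consider a network $\theta=[A\ B]$ with $\dot x=Ax+Bu$, $y=[I_p\ 0]x$, having $m$ inputs and $h$ hidden states. Partition $A,B$ accordingly and let
$$[W,V]=[A_{11},B_1]+A_{12}(sI-A_{22})^{-1}[A_{21},B_2],\qquad c^\theta_i=s-W_{ii}.$$
The DSF $F(\theta)=[Q,P]$ is defined by
$$[sI-W,\ V]=\operatorname{diag}(c)\,[I-Q,\ P]\tag{1}$$
with $c=c^\theta$. Let $\chi_J$ be the characteristic polynomial of the principal submatrix of $A$ on $J$ and the hidden states. Schur complements give
$$c_i^\theta=\frac{\chi_{\{i\}}}{\chi_\emptyset},\qquad \det(I-Q)[J,J]=\frac{\chi_J\,\chi_\emptyset^{|J|-1}}{\prod_{i\in J}\chi_{\{i\}}},\tag{2}$$
and $\chi_{\{i\}}$ is a common denominator of row $i$ of $[I-Q,P]$.

A *scaling* is a $p$-tuple $c$ of real rational functions with $c_i/s\to1$ at infinity. Equivalently, $R=sI-\operatorname{diag}(c)$ is proper. As in [5], each scaling defines $[W,V]$ through (1), every realisation of this $[W,V]$ realises $F=[Q,P]$, and all realisations of $F$ arise in this way. Put
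$$H(F,c)=\deg[W,V],\qquad h^*(F)=\min_cH(F,c).$$
Thus $h^*(F)$ is the minimal number of hidden states. Note that $\deg c_i\le H(F,c)+1$.

### 2.2 Counting hidden states

The number of poles of a rational matrix at $\lambda$ is the largest pole order there among its minors [7]. Let $v_J(\lambda)$ be the least order of vanishing at $\lambda$ of the $|J|\times|J|$ minors in rows $J$ of $[I-Q,P]$, with $v_\emptyset=0$. Then
$$H(F,c)=\sum_\lambda\max_{J\subseteq[p]}\big(\langle c\rangle_J(\lambda)-v_J(\lambda)\big).\tag{3}$$
In particular, for any two scalings,
$$H(F,c)\le H(F,c')+\|(\langle c\rangle-\langle c'\rangle)^+\|.\tag{4}$$

Call $\theta$ *regular* if $(A,B)$ is controllable, $A_{22}$ has distinct eigenvalues, and $(A_{22},A_{12}[i,:])$ is observable for each $i$. Regular networks form a dense open set.

**Proposition 1.** *Let $\theta$ be regular, let $c$ be a scaling and put $f_i=c_i/c_i^\theta$. If $z$ eigenvalues of $A_{22}$ are common zeros of $f_1,\dots,f_p$, then*
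$$H(F(\theta),c)=\sum_i\deg f_i+h-z.$$
*More precisely, the term at $\lambda$ in (3) is $\sum_i\langle f_i\rangle^+(\lambda)$, plus one if $\lambda$ is an eigenvalue of $A_{22}$ that is not a common zero.*

**Proposition 2.** *Suppose that rational functions $f_j$ have bounded degree and that their Laurent coefficients at infinity converge to those of a rational $f\neq0$. Then $\int\phi\,d\langle f_j\rangle\to\int\phi\,d\langle f\rangle$ for every continuous, compactly supported $\phi$. In particular, a sufficiently small disc about $\lambda$ has $\langle f_j\rangle$-mass $\langle f\rangle(\lambda)$ for all large $j$.*

Both propositions are proved in Appendix A.

## 3. PROBLEM FORMULATION

Fix $p\ge2$, $h\ge1$ and $m\ge1$. Let $\Theta$ be the set of networks $\theta$ of spectral norm at most one. Rescaling time replaces $\theta$ by $\varepsilon\theta$ and $F(s)$ by $F(s/\varepsilon)$, so the value of the bound is immaterial. All roots of the $\chi_J$ lie in $\mathbb D$. Give $X=F(\Theta)$ the metric of uniform convergence on $|s|=2$. Then $F$ is continuous and $X$ is compact.

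**Definition 1.** A *scheme* assigns a scaling $c(F)$ to each $F\in X$ and returns a minimal realisation of the corresponding $[W,V]$. Its *size* is $\sup_FH(F,c(F))$. It is *continuous at $F_0$* if each Laurent coefficient of $c(F)$ at infinity is continuous at $F_0$.

**Problem 1.** Find the least size of a scheme that is continuous at a prescribed point, or everywhere.

**Remark 1.** Without continuity, size $h$ suffices. An algorithm whose output matrices have fixed order and depend continuously on $F$ defines a continuous scheme. The lower bounds therefore apply to such algorithms too.

## 4. LOWER BOUNDS

### 4.1 Analysis of weakly coupled networks

The first three bounds use the fact that all decoupled networks have the same DSF, $F=0$.

**Theorem 1.** *Every scheme that is continuous at $0$ has size at least $2h+p$.*

**Proof.** We may assume the size is finite. Put $c^0=c(0)$. Choose distinct $a_1,\dots,a_p,b_1,\dots,b_h\in(-\frac12,\frac12)$ that are not zeros or poles of any $c_i^0$. Let $\theta_0$ have $B=0$ and these numbers on the diagonal of $A$. Its only other links join measured state 1 to each hidden state, in both directions, with a small weight $\gamma\ne0$. Then $F(\theta_0)=0$ and
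$$c_1^{\theta_0}=s-a_1-\sum_l\frac{\gamma^2}{s-b_l},\qquad c_i^{\theta_0}=s-a_i\quad(i\ge2).$$
For small $\gamma$, none of the $h+1$ zeros of $c_1^{\theta_0}$ is a zero of $c_1^0$.

Let regular networks $\theta$ tend to $\theta_0$. The functions $f_i=c_i(F(\theta))/c_i^\theta$ tend to $c_i^0/c_i^{\theta_0}$. By Proposition 2, eventually $\deg f_1\ge h+1$, and $f_i$ has a pole near $a_i$ for $i\ge2$.

The eigenvalues of $A_{22}$ tend to the $b_l$, where the limit of $f_2$ is finite and nonzero. If $f_2$ vanishes at $z$ of them, it therefore has $z$ further poles nearby. Proposition 1 gives
$$H\ge(h+1)+(1+z)+(p-2)+h-z=2h+p.\qquad\square$$

Say that a scheme is *given by a formula* if each Laurent coefficient of $c(F(\theta))$ agrees, on a dense open subset of $\Theta$, with a quotient of real-analytic functions on the interior of $\Theta$. This includes rational expressions in the Markov parameters of $F$, which are polynomials in $\theta$.

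**Theorem 2.** *A scheme that is continuous at $0$ and given by a formula uses at least $p(h+1)$ hidden states on a dense open set of networks. The scheme $R=0$ has size $p(h+1)$.*

**Proof.** At the network $\theta_0$ above, $\deg f_1\ge h+1$. Hence some minor of order $h+1$ of the Hankel matrix of $f_1$ is nonzero at $\theta_0$ and, by continuity, near $\theta_0$. On a dense open set this minor is a quotient of analytic functions, so it is nonzero on a dense open set.

The same argument applies to each $f_i$, with the hidden states attached to state $i$. For regular $\theta$ in the intersection of these sets, Proposition 1 gives $H\ge p(h+1)$, since $z\le h$. Conversely, each row of $s[I-Q,P]$ has a common denominator of degree $h+1$. $\square$

**Theorem 3.** *Let $X_s$ consist of the $F(\theta)\in X$ with $A$ Hurwitz. No scheme on $X_s$ has finite size, is continuous at $0$, and always returns a Hurwitz state matrix.*

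**Proof.** Suppose the first two properties hold. Take a small $b>0$ that is not a pole of $c_1(0)$. Let $\theta_0$ have $B=0$, and let measured state 1 and one hidden state form the Hurwitz block
$$\begin{bmatrix}-4b&-3b\\3b&b\end{bmatrix}.$$
All other states are isolated, with eigenvalue $-\frac12$. Then $F(\theta_0)=0$ and $c_1^{\theta_0}$ has a pole at $b$. For regular $\theta$ close to $\theta_0$, the matrix $A$ is Hurwitz and, by Proposition 2, $f_1$ has a zero $\lambda$ with $\operatorname{Re}\lambda>0$.

The returned matrix $\hat A$ satisfies
$$\det(sI-\hat A)=\det(sI-\hat A_{22})\,\frac{\det(sI-A)}{\chi_\emptyset}\prod_if_i.$$
By Proposition 1, this vanishes at $\lambda$ to order $\sum_i\langle f_i\rangle^-(\lambda)$, less one if $\lambda$ is both an eigenvalue of $A_{22}$ and a common zero. As $p\ge2$, the order is positive in either case. $\square$

### 4.2 A topological obstruction

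The next construction offers many equally good choices of hidden poles, and topology prevents a scheme from choosing among them. We use the following case of a theorem of Blagojević and Ziegler [8, Theorem 1.2], which follows earlier work of Vassiliev, Karasev, Hubard and Aronov discussed there.

> If $q$ is a prime power, every continuous, permutation-equivariant map from ordered $q$-tuples of distinct points of the plane to $\mathbb R^q$ takes a value with all coordinates equal.

Using configuration spaces to limit algorithms that select polynomial roots goes back to Smale [9].

**Theorem 4.** *Let $p=3$ and $h=4\cdot3^r$ for an integer $r\ge0$. Every scheme that is continuous on $X$ has size at least $5h/2-2$.*

For $r\ge1$ this exceeds $2h+p$.

**Proof.** Let the size be $N<\infty$. Put $d=h/2$ and $q=3^{r+1}$. For distinct $\lambda_1,\dots,\lambda_q$ in the open upper half of the unit disc, write
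$$\pi=\prod_j(s-\lambda_j)(s-\bar\lambda_j)=s^{3d}+\pi_2s^{2d}+\pi_1s^d+\pi_0,$$
where the polynomials $\pi_l$ have degree less than $d$. Define
$$\Gamma=\begin{bmatrix}s^d&-1&0\\0&s^d&-1\\\pi_0&\pi_1&s^d+\pi_2\end{bmatrix},\qquad L=\operatorname{adj}\Gamma.$$
Then $\det\Gamma=\pi$, the leading term of $L$ is $s^{2d}I$, and $L$ has rank one at each root of $\pi$. Let $F_\pi$ be the DSF with $P=0$ and $I-Q=\operatorname{diag}(L_{ii})^{-1}L$.

Let $g$ be any real monic divisor of $\pi$ of degree $2d=h$. The scaling $c_i=sL_{ii}/g$ gives $sI-W=sL/g$, which has $h$ simple poles with residues of rank one. It yields a network $\theta_g$ whose hidden eigenvalues are the roots of $g$. Orthogonal reduction of a block companion realisation bounds $\|\theta_g\|$ in terms of $h$ alone. By rescaling time in the scheme, we may assume that it is defined on a ball of networks containing every $\theta_g$ in its interior.

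Put
$$e_i=\langle c_i(F_\pi)/L_{ii}\rangle,\qquad \ell_i=\|e_i^+\|=2d-1+\|e_i^-\|.$$
Let $S_i$ be the set of roots $\lambda$ of $\pi$ with $e_i(\lambda)>0$, and let $\nu(\lambda)$ count the sets $S_i$ containing $\lambda$. We claim that, for every $g$,
$$N\ge\ell_1+\ell_2+\ell_3-\Delta,\qquad\Delta=\sum_{g(\lambda)=0}(\nu(\lambda)-1)^+.\tag{5}$$

To see this, let regular networks tend to $\theta_g$ and apply Propositions 1 and 2. The limit of $\langle f_i\rangle$ is $e_i+\delta_0-\sum_{g(\lambda)=0}\delta_\lambda$. A small disc about a point $x$ with $g(x)\ne0$ contributes at least $\sum_ie_i^+(x)$ to $H$. A small disc about a root $\lambda$ of $g$ contains one hidden eigenvalue. If that eigenvalue is a common zero, the disc contributes at least $\sum_ie_i^+(\lambda)$. Otherwise it contributes at least
$$1+\sum_i(e_i(\lambda)-1)^+=1-\nu(\lambda)+\sum_ie_i^+(\lambda).$$
This proves (5).

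Let $\eta$ be one third of the least distance between roots of $\pi$, and set
$$w_j=\int(1-|x-\lambda_j|/\eta)^+\,de_1(x).$$
The map $(\lambda_j)\mapsto(w_j)$ is equivariant, and is continuous by Proposition 2. The half-disc is homeomorphic to the plane, so we can fix a configuration with $w_1=\dots=w_q=w$. By symmetry, the conjugate roots give the same value.

Let $b=|S_2\cap S_3|$. Choose $g$ by omitting $d/2$ conjugate pairs of roots, as many as possible from $S_2\cap S_3$. Then $(b-d)^+$ roots of $g$ lie in that set.

*Case $w>0$.* Each of the $3d$ disjoint discs of radius $\eta$ contains a positive atom of $e_1$, so $\ell_1\ge3d$. Use $(\nu-1)^+\le1_{S_2}+1_{S_3}$. If $b\ge d$, then $\Delta\le\ell_2+\ell_3-2d$ and $N\ge5d$. If $b<d$, then $\Delta\le2d$ and $N\ge3d+(4d-2)-2d=5d-2$.

*Case $w\le0$.* The disc about each point of $S_1$ contains a negative atom of $e_1$, so $\ell_1\ge2d-1+|S_1|$. From $(\nu-1)^+\le1_{S_1}+1_{S_2\cap S_3}$ we get $\Delta\le|S_1|+(b-d)^+$. Since $\ell_2\ge\max(b,2d-1)$, we have $\ell_2-(b-d)^+\ge d$. Thus $N\ge(2d-1)+d+(2d-1)=5d-2$. $\square$

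## 5. SCHEMES OF LINEAR ORDER

### 5.1 Analysis

The idea is to find a convex set of measures, all of which are close to every scaling of low order.

For an integer-valued supermodular function $\omega$ on subsets of $[p]$, with $\omega_\emptyset=0$, the *base polytope* is
$$\mathcal B(\omega)=\{x\in\mathbb R^p:\ x_J\ge\omega_J\text{ for all }J,\ \ x_{[p]}=\omega_{[p]}\}.$$
We use these standard results of Edmonds's theory [10, Chapters 44 and 46].

* **(B1)** $\mathcal B(\omega)$ is nonempty, and $\mathcal B(\omega+\omega')=\mathcal B(\omega)+\mathcal B(\omega')$. The same identity holds for the sets of integer points.
* **(B2)** $-\mathcal B(\omega)$ is again a base polytope. The intersection of a base polytope with another, or with an integer box, has integer vertices.

Define $\omega_J(\lambda)$ in the same way as $v_J(\lambda)$, but using only the minors of $I-Q$. Then $\omega_J\ge v_J$. For $i\notin J$, the difference $\omega_{J\cup\{i\}}(\lambda)-\omega_J(\lambda)$ is the largest order of vanishing at $\lambda$ obtainable by subtracting from row $i$ a rational combination of the rows in $J$. This follows by using column operations invertible at $\lambda$ to confine the rows in $J$ to $|J|$ columns. The difference is nondecreasing in $J$, so $\omega(\lambda)$ is supermodular.

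Principal minors of $I-Q$ tend to one at infinity. Consequently
$$\sum_\lambda\omega_J(\lambda)\le0,\quad\text{with equality for }J=[p].\tag{6}$$

Let $\mathcal C(F)$ be the set of $p$-tuples $\mu$ of finitely supported measures with $\mu(\lambda)\in\mathcal B(\omega(\lambda))$ for all $\lambda$. It is nonempty, convex and compact. The row denominators bound $\omega_J$ below, and (2) bounds it above. Hence these measures are supported in $\mathbb D$, with variation and number of atoms bounded uniformly on $X$.

**Proposition 3.** *For every $\mu\in\mathcal C(F)$ and every scaling $c$,*
$$\|(\langle c\rangle-\mu)^+\|\le H(F,c),\qquad\|(\mu-\langle c\rangle)^+\|\le H(F,c)+p.$$

**Proof.** At $\lambda$, take $J=\{i:\langle c_i\rangle(\lambda)>\mu_i(\lambda)\}$ in (3) and use $\mu_J\ge v_J$. This gives the first inequality. The second follows because $\mu-\langle c\rangle$ has total mass $p$, by (6). $\square$

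### 5.2 Continuity at one point

**Theorem 5.** *For every $F_0\in X$, some scheme of size at most $2h+p$ is continuous at $F_0$.*

**Proof.** At $F_0$, let $\mathcal B_0$ and $\mathcal B_1$ be the sums of the $\mathcal B(\omega(\lambda))$ over real $\lambda$ and over $\operatorname{Im}\lambda>0$, respectively. By (6) and (B1), $0\in\mathcal B_0+2\mathcal B_1$. By (B2), there is an integer point $x\in\mathcal B_0\cap(-2\mathcal B_1)$, and then an integer point $y\in\mathcal B_1$ within $\frac12$ of $-x/2$ in each coordinate. Thus $x_i+2y_i\ge-1$.

Decompose $x$ and $y$ into integer points by (B1), and copy the latter to the conjugate points. This gives a conjugation-invariant integer $\mu\in\mathcal C(F_0)$ with $\mu_i(\mathbb C)\ge-1$. Hence
$$c^0_i=s^{\mu_i(\mathbb C)+1}\prod_\lambda(s-\lambda)^{-\mu_i(\lambda)}$$
is a scaling with $\langle c^0\rangle\le\mu$.

Given $F$, choose $\theta\in\Theta$ with $F(\theta)=F$, and a nearest $\theta'\in\Theta$ with $F(\theta')=F_0$. Set $c_i(F)=c_i^0c_i^\theta/c_i^{\theta'}$. As $F\to F_0$, compactness gives $\|\theta-\theta'\|\to0$, so $c(F)\to c^0=c(F_0)$. By (4) at $F$ and Proposition 3 at $F_0$,
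$$H(F,c(F))\le h+\|(\langle c^0\rangle-\langle c^{\theta'}\rangle)^+\|\le2h+p.\qquad\square$$

### 5.3 Continuity everywhere

**Theorem 6.** *There is an absolute constant $C$ such that, for all $p,h,m$, some scheme is continuous on $X$ and satisfies*
$$H(F,c(F))\le C\,(p+h^*(F))\qquad\text{for all }F\in X.$$

We use Michael's selection theorem [11]: a lower semicontinuous map $\Phi$ from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. Lower semicontinuity means that, when $F_j\to F$, each point of $\Phi(F)$ is a limit of points of $\Phi(F_j)$. The theorem applies to bounded sets of measures on $\mathbb D$, since these embed affinely and homeomorphically in $\ell^2$.

It suffices to check lower semicontinuity along a subsequence of each sequence. We may therefore assume that the positions and masses of all atoms converge. The atoms tending to $\lambda$ form the *cluster* at $\lambda$.

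The main tool is the following result, proved in Appendix B.

**Proposition 4.** *Let $\mu(F)$, $F\in X$, be a continuous family of finitely supported real measures on $\mathbb D$, with bounded variation and a bounded number of atoms. Put $k(F)=\sum_\lambda\operatorname{dist}(\mu(\lambda),\mathbb Z)$. There is another such family $\mu'(F)$ with $\|\mu'-\mu\|\le C_1(k+1)$ and at most $C_1(k+1)$ atoms of non-integer mass. The constant $C_1$ is absolute.*

**Proof of Theorem 6.**

*Step 1: select $\mu(F)\in\mathcal C(F)$ continuously.* Let $F_j\to F$ and $\mu\in\mathcal C(F)$. Apply Proposition 2 to each minor that is nonzero at $F$. For large $j$, the sum of the $\omega_J$ of $F_j$ over the cluster at $\lambda$ is at most the $\omega_J(\lambda)$ of $F$, with equality for $J=[p]$. By (B1), $\mu(\lambda)$ splits among the base polytopes of the cluster. This gives elements of $\mathcal C(F_j)$ tending to $\mu$, so Michael's theorem applies.

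*Step 2: round.* Apply Proposition 4 to each $\mu_i$. Then add a multiple of $\delta_0$ to make $\mu_i'(\mathbb C)=-1$, and put $D_i(\lambda)=\lceil\mu_i'(\lambda)\rceil$.

Let $c^*$ attain $h^*=h^*(F)$. Since $\langle c^*\rangle$ has integer masses, Proposition 3 gives
$$\sum_ik_i\le\|\mu-\langle c^*\rangle\|\le2h^*+p.$$
The correction at $0$ at most doubles the distance to $\langle c^*\rangle$, because $\langle c_i^*\rangle(\mathbb C)=-1$. Rounding adds at most one per non-integer atom. Therefore
$$\|D-\langle c^*\rangle\|=O(p+h^*).\tag{7}$$

*Step 3: select the scaling.* The complex rational functions $c_i$ with $c_i/s\to1$ and $\langle c_i\rangle\le D_i$ are
$$a(s)\prod_\lambda(s-\lambda)^{-D_i(\lambda)},\qquad a\text{ monic of degree }D_i(\mathbb C)+1\ge0.$$
They form a nonempty finite-dimensional affine space of functions on $|s|=2$. If $F_j\to F$, any limit $D^\infty$ of $D_i(F_j)$ has integer masses and dominates $\mu_i'(F)$. Hence $D^\infty\ge D_i(F)$. Write a member of the space at $F$ using $D^\infty$ in place of $D_i$, and replace $D^\infty$ by $D_i(F_j)$ while keeping $a$. This proves lower semicontinuity, so a continuous selection exists.

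*Step 4: make it real.* Replace $c_i(s)$ by $\frac12\big(c_i(s)+\overline{c_i(\bar s)}\big)$. Now $\langle c_i\rangle(\lambda)\le\max(D_i(\lambda),D_i(\bar\lambda))$. By (4) and (7),
$$H(F,c)\le h^*+2\|D-\langle c^*\rangle\|=O(p+h^*).$$
All finite poles lie in $\mathbb D$, so the Laurent coefficients are continuous. $\square$

## 6. EXAMPLE

The loss is not confined to decoupled networks. Let $h=1$, $m=2$, $Q=0$ and
$$P[i,:]=\gamma\Big[\frac1{s-a_i},\ \frac1{s-b_i}\Big],$$
with small real parameters and $\gamma\ne0$. Let $F_0$ correspond to $a_i=a$ and $b_i=b$ for all $i$, where $a\ne b$.

If the $a_i$ are perturbed to distinct values and $b_i=b$, the DSF has the regular realisation
$$\dot y_i=a_iy_i+(b-a_i)z+\gamma u_1+\gamma u_2,\qquad\dot z=bz+\gamma u_2.$$
By Proposition 1, the only minimal choice is $R=\operatorname{diag}(a_i)$. Perturbing the $b_i$ instead forces $R=\operatorname{diag}(b_i)$. For $F_0$ and both perturbations, $[I-Q,P]$ has simple poles with residues of rank one and no zeros, and $h^*=1$. They belong to the class of [3], yet every minimal algorithm jumps at $F_0$.

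Now take any scheme continuous at $F_0$. Each $c_i(F_0)$ differs from $s-a$ or from $s-b$, so by symmetry we may assume that at least $p/2$ of them differ from $s-a$. The corresponding $f_i$ are nonconstant for small perturbations of the $a_i$. By Proposition 1, the scheme uses at least $p/2$ hidden states where one suffices.

## 7. CONCLUSION

Minimal DSF realisation cannot be made continuous without increasing the order. For bounded networks with $p\ge2$ and $h,m\ge1$, continuity at a prescribed point exactly doubles the worst-case order. Continuity everywhere costs a constant factor, while a continuous formula cannot improve on $R=0$. In particular, the worst-case number of hidden states of a continuous scheme grows with $p$ even when $h=1$.

The best uniform factor for continuity everywhere is at least $5/2$, by Theorem 4. We have not determined it, and we make no claim that the scheme of Theorem 6 is efficiently computable.

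## Appendix A: proofs of Propositions 1 and 2

**Proof of Proposition 1.** The matrix $T=[sI-W,V]$ of $\theta$ is the Schur complement of $sI-A_{22}$ in $[sI-A,B]$. Fix $J\ne\emptyset$, and keep the rows of $[sI-A,B]$ indexed by $J$ and the hidden states. The maximal minors that contain all hidden columns are, up to sign, $\chi_\emptyset$ times the maximal minors in rows $J$ of $T$.

At every $\lambda$, the retained rows are independent by controllability, and their hidden columns are independent by observability. So one of these minors is nonzero at $\lambda$. The least order of the minors in rows $J$ of $T$ is therefore $-1$ at eigenvalues of $A_{22}$ and $0$ elsewhere.

Apply the pole count to $\operatorname{diag}(f)T$. Away from the eigenvalues it gives $\sum_i\langle f_i\rangle^+(\lambda)$. At an eigenvalue it gives $\max\big(0,1+\max_{J\neq\emptyset}\langle f\rangle_J(\lambda)\big)$. This is $0$ at a common zero and $1+\sum_i\langle f_i\rangle^+(\lambda)$ otherwise. $\square$

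**Proof of Proposition 2.** Write $f_j=a_j/b_j$, with polynomials of bounded degree whose joint coefficient vector has norm one. Any subsequential limit $(a,b)$ satisfies $a=bf$ as Laurent series, so both $a$ and $b$ are nonzero. Apply Hurwitz's theorem to $a_j$ and $b_j$. $\square$

## Appendix B: proof of Proposition 4

We round the masses smoothly and place the corrections needed for continuity on a small set $Y(F)$.

Let $\psi$ be the 1-periodic function equal to $x(1-x)$ on $[0,1]$. Fix a smooth $\rho$ with $\rho(x+1)=\rho(x)+1$ and $\rho=0$ on $[-\frac14,\frac14]$. For an absolute constant $C_0>0$,
$$\Big|\sum_l\rho(x_l)-\rho\Big(\sum_lx_l\Big)\Big|\le C_0\Big(\sum_l\psi(x_l)-\psi\Big(\sum_lx_l\Big)\Big).\tag{8}$$
For two terms $x,y$, periodicity lets us assume that they have the same sign and $|x+y|\le1$. The bracket is then $2xy$, and the left side is at most $\|\rho''\|_\infty\,xy$. The general case follows by telescoping.

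The left side of (8) vanishes if $\sum_l\psi(x_l)<\frac3{16}$, since then $\sum_l\operatorname{dist}(x_l,\mathbb Z)<\frac14$.

Put $\kappa(F)=64\sum_\lambda\psi(\mu(\lambda))\delta_\lambda$. Its atoms have mass at most 16, and $\|\kappa\|\le64k$. By (8), $\psi$ is subadditive, so
$$F_j\to F,\quad\kappa(F_j)\to\kappa_\infty\quad\Longrightarrow\quad\kappa_\infty\ge\kappa(F).\tag{9}$$

**Lemma 1.** *There are sets $Y(F)\subset\mathbb D$ with $|Y|\le129\|\kappa\|+2$ and the following property. If $F_j\to F$ and $\kappa(F_j)\to\kappa_\infty$, then $\operatorname{dist}(\lambda,Y(F_j))\to0$ whenever $\lambda\in Y(F)$ or $\kappa_\infty(\lambda)\ge12$.*

**Proof.** *Step 1: unit portions.* Fix an integer $K\ge1$ bounding $\|\kappa\|$ on $X$. By (9), the sets $X_t=\{F:\|\kappa\|>t\}$, $t=1,2,\dots$, are open. Let $t^*(F)$ be the number of them containing $F$, so that $0\le\|\kappa\|-t^*\le1$.

Inductively, select continuous probability measures $\tau_t$ on $X_t$ such that
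$$\sigma_t:=\tau_1+\dots+\tau_t\le\kappa,\qquad\sigma_0=0.$$
Michael's theorem applies to the set of probability measures below $\kappa-\sigma_{t-1}$. Indeed, by (9), any member at $F$ is approximated at $F_j$ by taking a suitable fraction of each cluster. The vanishing error in total mass is removed by scaling down, or by mixing with $\kappa-\sigma_{t-1}$, whose limiting mass exceeds one.

*Step 2: points at heavy atoms.* Choose a continuous $r_t>0$ on $X_t$ such that every disc of radius $r_t$ has $\sigma_t$-mass at most 17. A constant radius works locally, since atoms have mass at most 16, and a partition of unity combines these radii. Define, with $Z_0=0$,
$$g_t(x)=\int\Big(1-\frac{|x-y|}{r_t}\Big)^+d\tau_t(y),\qquad Z_t=\frac tK+\sum_{l\le t}g_l,$$
$$w_t=\big(1-K\operatorname{dist}([Z_{t-1},Z_t],\mathbb Z)\big)^+,\qquad\beta_t=w_t\sigma_t.$$
The measures $\beta_t$ are continuous on $X_t$. Also $g_t(x)\ge\tau_t(x)$ and $\int g_t\,d\sigma_t\le17$.

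Each interval $[Z_{t-1},Z_t]$ has length at least $1/K$, so a given integer is at distance less than $1/K$ from at most three of them. Hence $\sum_{t=l}^{t^*}w_t\le3\big(4+\sum_{t=l}^{t^*}g_t\big)$. Integrating against $\tau_l$ and summing over $l$ gives
$$\sum_{t\le t^*}\|\beta_t\|\le12t^*+3\sum_{t\le t^*}\int g_t\,d\sigma_t\le63t^*.\tag{10}$$

Suppose that $\sigma_{t^*}(x)\ge3$, and let $l$ be the first index with $\sigma_l(x)\ge1$. Then $\sigma_l(x)<2$, so $Z_{t^*}(x)-Z_l(x)>1$. Thus $w_t(x)=1$, and so $\beta_t(x)\ge1$, for some $t>l$.

For each $t$ and each integer $n\ge0$, consider the open subset of $X_t$ where $\big|\|\beta_t\|-n\big|<1$. On it, select continuously a monic complex polynomial of degree $n$ divisible by $\prod_x(s-x)^{\lfloor\beta_t(x)\rfloor}$. Michael's theorem applies because any limit of these products along $F_j\to F$ divides the product at $F$.

Let $Y_1(F)$ consist of the roots of all polynomials selected at $F$. It contains every $x$ with $\sigma_{t^*}(x)\ge3$. By (10), $|Y_1|\le\sum_t(2\|\beta_t\|+1)\le127t^*$.

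*Step 3: points near concentrated mass.* Let $\varepsilon_t(F)=\min(1,\operatorname{dist}(F,X\setminus X_t))$, with value one if $X_t=X$. Spread each atom of $\tau_t$ uniformly over the disc of radius $\varepsilon_t$ about it. The resulting density on $[-2,2]^2$ depends continuously on $F\in X_t$ in $L^1$.

Hilbert's curve maps $[0,1]$ continuously onto this square and preserves normalised measure. Each dyadic subsquare is the image of an interval of the same normalised measure. Pull the density back to a probability measure $\hat\tau_t$ on $[0,1]$. For integers $0\le t\le t^*$ put
$$\nu_t=\frac tK\,\mathrm{Leb}+\sum_{l\le t}\hat\tau_l,$$
and interpolate linearly in $t$.

Start with the interval $[0,1]$ and let $t$ increase. Whenever a current interval reaches mass one at a time $t<t^*$, cut it at its median. Label the cuts by their positions in the binary tree of subdivisions.

The mass of a nondegenerate interval is continuous in all arguments, and strictly monotone in $t$ and, for $t>0$, in its endpoints. Also $t^*$ is lower semicontinuous. By induction on the label, each cut is made on an open subset of $X$, where its time and position are continuous.

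If there is a cut, every final interval has mass at least $\frac12$, so there are at most $2t^*+2$ cuts. Every interval of $\nu_{t^*}$-mass greater than one contains a cut. Let $Y_2(F)$ be the image of the cuts under Hilbert's curve.

*Step 4: verification.* Let $Y$ be the radial retraction of $Y_1\cup Y_2$ onto $\mathbb D$. The size bound holds. The property for $\lambda\in Y(F)$ follows because the polynomials and cuts vary continuously on open sets.

Now let $\kappa_\infty(\lambda)\ge12$, and write $t^*=t^*(F)$. If $\sigma_{t^*}(\lambda)\ge3$ at $F$, then $\lambda\in Y(F)$. Otherwise the portions $\tau_t(F_j)$ with $t>t^*$ eventually put mass greater than $12-3-1=8$ in any given neighbourhood of $\lambda$. For these $t$ we have $F\notin X_t$, so $\varepsilon_t(F_j)\to0$.

A neighbourhood of $\lambda$ is covered by at most four dyadic squares of any prescribed small dyadic size, each containing $\lambda$. For large $j$, one of them carries spread mass greater than one and so meets $Y_2(F_j)$. $\square$

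To finish the proof of Proposition 4, write $\rho(\mu)=\sum_\lambda\rho(\mu(\lambda))\delta_\lambda$ and consider the nonempty compact convex sets
$$\Phi(F)=\Big\{\rho(\mu)+y:\ \operatorname{supp}y\subseteq Y(F),\ \ \|y\|\le\frac{C_0}{64}\|\kappa\|+1\Big\}.$$
Let $F_j\to F$, and fix a member of $\Phi(F)$ with correction $y$. Along a subsequence, $\kappa(F_j)\to\kappa_\infty$ and $\rho(\mu(F_j))\to\rho(\mu(F))-y'$ for some $y'$. Applying (8) to each cluster gives
$$\|y'\|\le\frac{C_0}{64}\big(\|\kappa_\infty\|-\|\kappa(F)\|\big).$$
By the observation after (8), $y'$ is supported where $\kappa_\infty(\lambda)\ge12$.

Move each atom of $y+y'$ to a nearest point of $Y(F_j)$. By Lemma 1 the displacements tend to zero. After multiplication by factors tending to one, the moved measures satisfy the norm constraint at $F_j$. Hence $\Phi$ is lower semicontinuous and has a continuous selection $\mu'$.

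Since $|\rho(x)-x|=O(\operatorname{dist}(x,\mathbb Z))$, we have $\|\mu'-\mu\|=O(k+1)$. Each non-integer atom of $\mu'$ lies in $Y$ or at a point where $\operatorname{dist}(\mu(\lambda),\mathbb Z)>\frac14$. There are at most $|Y|+4k=O(k+1)$ such points. $\square$

## References

[1] J. Gonçalves and S. Warnick. Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks. *IEEE Trans. Automatic Control* 53 (2008), 1670–1674.

[2] E. Yeung, J. Gonçalves, H. Sandberg and S. Warnick. The meaning of structure in interconnected dynamic systems. arXiv:1108.2755.

[3] Y. Yuan, G.-B. Stan, S. Warnick and J. Gonçalves. Minimal realization of the dynamical structure function and its application to network reconstruction. arXiv:1209.3808.

[4] Y. Yuan, A. Rai, E. Yeung, G.-B. Stan, S. Warnick and J. Gonçalves. A minimal realization technique for the dynamical structure function of a class of LTI systems. *IEEE Trans. Control of Network Systems*, doi:10.1109/TCNS.2015.2498468.

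[5] Y. Yuan, K. Glover and J. Gonçalves. On minimal realisations of dynamical structure functions. arXiv:1409.0072.

[6] M. Hazewinkel. On the nonexistence of continuous canonical forms for linear dynamical systems. *Bull. Calcutta Math. Soc.* 70 (1978), 359–369.

[7] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

[8] P. V. M. Blagojević and G. M. Ziegler. Convex equipartitions via equivariant obstruction theory. arXiv:1202.5504.

[9] S. Smale. On the topology of algorithms, I. *J. Complexity* 3 (1987), 81–89.

[10] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[11] E. Michael. Continuous selections, I. *Annals of Mathematics* 63 (1956), 361–382.
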